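# Sustainable Joint Belief Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with a common prior learn over time about a binary state. We call a bounded joint distribution of belief revisions *sustainable* if it can govern every period, up to a commonly known step size, while beliefs travel from arbitrarily near the prior to arbitrarily near the truth. For two agents, a nonzero distribution is sustainable if and only if the revisions have zero means and equal variances, and coincide if each determines the other. In particular, two agents can both approach the truth although, with probability one, they move in opposite directions and by almost equal amounts in every period. We extend the characterization to three agents, and to any number of agents when the covariance matrix is nonsingular. In these cases the only restriction beyond means and variances is an agreement theorem for signed networks.

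## 1 Introduction

Two forecasters follow the same question for a long time. Whenever one raises her probability, the other lowers his by nearly the same amount. Can they be Bayesians who share a prior and are both learning the truth? More generally, what does rationality say about the way beliefs move together?

For one agent the restrictions are familiar. Her revisions have mean zero, and their expected squares add up to the uncertainty that she resolves (Augenblick and Rabin, 2021).

For several agents who update once, starting from the prior, the answer is given by Dawid, DeGroot and Mortera (1995) and by Arieli, Babichenko, Sandomirskiy and Tamuz (2021), henceforth ABST. The joint distribution must satisfy a large family of no-trade inequalities, which go well beyond Aumann's (1976) Agreement Theorem. These leave little room for opposite movements. With a uniform prior, ABST show that the covariance of two beliefs is at least $-1/32$, whereas each variance can reach $1/4$.

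We ask which joint distributions of revisions can persist through an entire course of learning. We call a bounded distribution $Q$ *sustainable* if the agents can start arbitrarily near the prior, finish arbitrarily near the truth, and revise according to $Q$ in every period in between. Revisions are measured in units of a commonly known step size, since beliefs near $0$ or $1$ have little room to move. The number of periods is finite but unrestricted, and revisions may be dependent across periods.

For two agents, the no-trade inequalities give way to three simple conditions. The revisions must have mean zero. They must have equal variances. And if each agent can always deduce the other's revision from her own, the two revisions must be equal. These conditions are also sufficient. Thus agreement matters only in the extreme case in which both revisions are always fully known to both agents.

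The forecasters above may therefore be rational. Suppose that in every period a fair coin determines who moves up and who moves down, and that each moves by 99 or 100 ticks. If the two magnitudes are always equal, or always different, the pattern is not sustainable. If they are independent, it is. The forecasters can even keep their beliefs arbitrarily close to each other throughout.

For more agents the agreement condition involves networks. Suppose that each pair of agents is given a weight, possibly negative, and that each agent can deduce the weighted sum of the others' revisions from her own. Then the weighted sum of expected squared differences between revisions must vanish. Together with the conditions on means and variances, this characterizes sustainability for three agents, and for any number of agents when the covariance matrix is nonsingular.

We give two applications. First, any joint distribution of the *directions* of revision can hold in every period, provided that each agent moves both up and down. Second, we consider a sender who wants two receivers to revise in opposition. With a uniform prior, the least expected covariation is $-1/32$ in one period and $-1/16$ in two, and it tends to $-1/4$ as the horizon grows.

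The main work is the proof of sufficiency. Independent draws from $Q$ would drive beliefs apart. They must be pulled back together by a drift that no agent can detect in her own revisions, and that leaves each period's distribution unchanged. We build this drift from small perturbations at many time scales. The remaining error is absorbed exactly by one weak binary signal per agent at the initial date.

Two questions remain open. We do not settle the case of four or more agents with a singular covariance matrix. Our construction also uses very many periods, and we do not know how many are needed.

### Related literature

**Feasible beliefs.** Burdzy and Pitman (2020) survey the one-period problem and bound the probability of extreme disagreement. Arieli, Babichenko and Sandomirskiy (2024) show that, conditional on the state, individually feasible beliefs can be coupled arbitrarily. We prescribe unconditional distributions, as ABST do, and do so in every period. To our knowledge this question has not been studied.

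**Agreement and dialogues.** Sebenius and Geanakoplos (1983) and Hanson (2002) show that the direction of a *disagreement* cannot be common knowledge. In our example it is common knowledge in every period which agent moves up and which moves down. Our network condition uses the orthogonality argument behind the agreement theorems for aggregates of McKelvey and Page (1986) and Nielsen et al. (1990). The main contribution here is its converse. Pawlowitsch, Schrott and Toneian (2026) give approximate agreement theorems for belief levels, including dynamic ones. Di Tillio, Lehrer and Samet (2022) and Geanakoplos and Polemarchakis (2023) ask when a single realized dialogue can be rationalized. Our constraints concern the whole distribution, and so cannot be met by making an unusual history rare.

**Polarization.** A common signal with agreed likelihoods cannot move two Bayesian beliefs about a binary state in opposite directions (see Baliga, Hanany and Klibanoff, 2013). It can when the agents differ in their beliefs about another variable (Andreoni and Mylovanov, 2012; Benoît and Dubra, 2019; Danenberg, 2025). Our initial signals play a related role. We obtain opposite revisions with probability one and in every period, under a common prior and with arbitrarily small initial differences in beliefs.

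We present the model in §2 and the characterization in §3. We apply it to directions of revision in §4 and to persuasion in §5. In §6 we construct the information structures, using a lemma proved in Appendix A. Appendix B contains the remaining proofs.

## 2 Model

**Dynamic information structures.** There are $n$ agents and a state $\omega\in\{0,1\}$, with common prior $p=\mathbb P(\omega=1)\in(0,1)$. A *dynamic information structure* consists of a finite horizon $T$ and a filtration $\mathcal F^i_0\subseteq\dots\subseteq\mathcal F^i_T$ for each agent $i$. Her beliefs and revisions are

$$x^i_t=\mathbb P(\omega=1\mid\mathcal F^i_t),\qquad \Delta^i_t=x^i_t-x^i_{t-1}.$$

We write $x_t$ and $\Delta_t$ for the corresponding vectors, and $\mathbf 1$ for the vector of ones. Agent $i$ *knows* a random variable at date $t$ if it is almost surely equal to an $\mathcal F^i_t$-measurable one.

**Sustainable revisions.** Throughout, $Q$ is a distribution on $\mathbb R^n$ with bounded support, other than the point mass at zero. We let $\xi=(\xi^1,\dots,\xi^n)$ have distribution $Q$.

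A structure *follows* $Q$ if

$$\Delta_t=\delta_t\,\xi_t\qquad\text{for } t=1,\dots,T,$$

where $\xi_t$ has distribution $Q$, and the step size $\delta_t>0$ is a scalar that is independent of $\xi_t$ and known to every agent at date $t-1$.

**Definition 1.** *The distribution $Q$ is $p$-sustainable if for every $\varepsilon>0$ there is a structure with prior $p$ that follows $Q$ and satisfies, for all $i$,*

$$|x^i_0-p|\le\varepsilon\ \text{ almost surely},\qquad \mathbb E|x^i_T-\omega|\le\varepsilon. \tag{1}$$

One can add a first and a last period so that the agents go exactly from the prior to the truth. Then $Q$ governs every period except these two, in which expected movement is negligible.

**Single agent restrictions.** Suppose that $Q$ is $p$-sustainable. Since $0=\mathbb E\Delta_t=\mathbb E\delta_t\cdot\mathbb E\xi$, the mean of $Q$ is zero. An agent's revisions are orthogonal across periods, so

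$$\mathbb E(x^i_T-x^i_0)^2=\Lambda\cdot\mathbb E(\xi^i)^2,\qquad\text{where }\Lambda=\sum_t\mathbb E\delta_t^2. \tag{2}$$

As $\varepsilon\to0$, the left side tends to $p(1-p)$ for every $i$. Hence the coordinates of $\xi$ have equal variances, and $\Lambda$ has a positive limit.

## 3 Sustainable joint revisions

**An Agreement Theorem for revisions.** A *network* is a symmetric real matrix $a=(a_{ij})$ with zero diagonal. For $y,z\in\mathbb R^n$ put

$$\langle y,z\rangle_a=\sum_{i<j}a_{ij}(y^i-y^j)(z^i-z^j).$$

**Theorem 1.** *Let $a$ be a network. Suppose that at every date $t\geq 1$ each agent $i$ knows $\sum_j a_{ij}\Delta^j_t$. Then*

$$\sum_{t=1}^T\mathbb E\langle\Delta_t,\Delta_t\rangle_a=-\mathbb E\langle x_0,\,x_T-x_0\rangle_a .$$

*If the weights are nonnegative, this quantity is at most $\mathbb E\langle x_0,x_0\rangle_a$.*

*Proof.* Let $D_t=x_t-x_0$ and $W^i_t=\sum_ja_{ij}(D^i_t-D^j_t)$. Agent $i$ knows $W^i_t$ at date $t$, and $\langle y,D_t\rangle_a=\sum_iy^iW^i_t$ for every $y$. Therefore

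$$\mathbb E\langle\Delta_t,D_{t-1}\rangle_a=0,\qquad \mathbb E\langle x_T,D_T\rangle_a=\mathbb E\langle\omega\mathbf 1,D_T\rangle_a=0.$$

The first identity gives $\sum_t\mathbb E\langle\Delta_t,\Delta_t\rangle_a=\mathbb E\langle D_T,D_T\rangle_a$. The second gives $\mathbb E\langle D_T,D_T\rangle_a=-\mathbb E\langle x_0,D_T\rangle_a$. For nonnegative weights the last claim follows by Cauchy–Schwarz. ∎

For two agents who always know each other's revisions, the theorem says that

$$\sum_t\mathbb E(\Delta^1_t-\Delta^2_t)^2\le\mathbb E(x^1_0-x^2_0)^2 .$$

Their initial disagreement bounds the total discrepancy between their revisions, however long they go on learning.

**A characterization for two agents.** Beyond the single agent restrictions, this is the only obstruction.

**Theorem 2.** *A bounded distribution $Q$ on $\mathbb R^2$, other than the point mass at zero, is $p$-sustainable if and only if $\xi^1$ and $\xi^2$ have mean zero and equal variances, and one of the following holds:*

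1. *$\xi^1=\xi^2$ almost surely;*
2. *at least one of $\xi^1,\xi^2$ is not almost surely a function of the other.*

This is the case $n=2$ of the next theorem.

**A characterization for more agents.** Call a network $a$ *observable under $Q$* if, for every $i$, the sum $\sum_ja_{ij}\xi^j$ is almost surely a function of $\xi^i$.

**Theorem 3.** *Let $Q$ be a bounded distribution on $\mathbb R^n$, other than the point mass at zero. If $Q$ is $p$-sustainable, then*

- *(i) $\mathbb E\xi=0$;*
- *(ii) $\mathbb E(\xi^1)^2=\dots=\mathbb E(\xi^n)^2$;*
- *(iii) $\sum_{i<j}a_{ij}\,\mathbb E(\xi^i-\xi^j)^2=0$ for every network $a$ that is observable under $Q$.*

*Conversely, suppose that $n\le3$ or that the covariance matrix of $Q$ is nonsingular. Then (i)–(iii) imply that $Q$ is $p$-sustainable for every $p\in(0,1)$. Moreover, the structures in Definition 1 can be chosen so that each $\mathcal F^i_0$ is generated by a binary signal, and $|x^i_t-x^j_t|\le\varepsilon$ almost surely for all $i,j,t$.*

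*Proof of necessity.* Conditions (i) and (ii) were derived in §2. Let $a$ be observable, and take a structure as in Definition 1. At date $t$ agent $i$ knows $\delta_t$ and $\Delta^i_t$. So she knows $\xi^i_t$, and hence $\sum_ja_{ij}\Delta^j_t$. By Theorem 1,

$$\Lambda\,\big|\mathbb E\langle\xi,\xi\rangle_a\big|=\big|\mathbb E\langle x_0,x_T-x_0\rangle_a\big|\le4\varepsilon\sum_{i<j}|a_{ij}|.$$

Since $\Lambda$ has a positive limit as $\varepsilon\to0$, condition (iii) follows. ∎

Sufficiency is proved in §6 for a nonsingular covariance matrix. The case $n\le3$ is reduced to this one in Appendix B.

The observable networks form a linear space, so (iii) amounts to at most $\binom n2$ equations. If $Q$ has a density, only the zero network is observable, since the graph of a measurable function has Lebesgue measure zero. The covariance matrix is then also nonsingular.

**Corollary 1.** *A bounded distribution on $\mathbb R^n$ with a density is $p$-sustainable if and only if it has mean zero and equal variances.*

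Condition (iii) cannot be checked pair by pair. Let $\xi=10s\mathbf 1+\zeta$, where $s$ is a fair sign and $\zeta$ is an independent, uniformly random permutation of $(-1,0,1)$. No coordinate determines another, so each pair is sustainable. But each coordinate reveals the total $30s$. The complete network with unit weights is thus observable, and it violates (iii).

Negative weights express restrictions of a different kind. Suppose that agents 1 and 2 can each deduce $\xi^3-\xi^4$, and agents 3 and 4 can each deduce $\xi^1-\xi^2$. Take $a_{13}=a_{24}=1$, $a_{14}=a_{23}=-1$ and $a_{12}=a_{34}=0$. Then (iii) says that the two differences are uncorrelated.

## 4 Applications

**Opposite revisions.** For $r>0$, let $Q_r$ be the distribution of $(sA^1,-sA^2)$. Here $s$ is a fair sign, $A^1$ and $A^2$ are uniform on $\{1,1+r\}$, and the three are independent. Neither coordinate determines the other, so Theorem 3 gives the following.

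**Proposition 1.** *For every $p\in(0,1)$ and all $r,\varepsilon>0$ there is a two agent structure satisfying (1) in which, almost surely and in every period, both revisions are nonzero and*

$$-(1+r)\le\frac{\Delta^2_t}{\Delta^1_t}\le-\frac1{1+r},\qquad |x^1_t-x^2_t|\le\varepsilon .$$

By Theorem 1 we cannot take $r=0$ when $\varepsilon$ is small. The initial signals cannot be dropped either.

**Proposition 2.** *If $\Delta^1_t\Delta^2_t<0$ almost surely for $t=1,\dots,T$, then*

$$\sum_{t=1}^T\mathbb E\big(|\Delta^1_t|+|\Delta^2_t|\big)\le(2^T-1)\,\mathbb E|x^1_0-x^2_0| .$$

*Proof.* Let $d_t=x^1_t-x^2_t$, and let $s$ be the sign of $\Delta^1_t$. Both agents know $s$ at date $t$, so $\mathbb E(sd_t)=\mathbb E(s\omega)-\mathbb E(s\omega)=0$. Hence

$$\mathbb E\big(|\Delta^1_t|+|\Delta^2_t|\big)=\mathbb E\big(s(d_t-d_{t-1})\big)\le\mathbb E|d_{t-1}|.$$

In particular $\mathbb E|d_t|\le2\,\mathbb E|d_{t-1}|$. Summing over $t$ gives the claim. ∎

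Thus agents who start in exact agreement cannot take even one step that is surely opposite. An arbitrarily small initial disagreement, suitably designed, lets them take such steps almost all the way to the truth.

**Arbitrary directions.** An analyst may see only who revised up and who revised down. The distribution of these observations in each period is essentially unrestricted.

**Proposition 3.** *Let $\pi$ be a distribution on $\{-1,1\}^n$ under which no coordinate is constant. For every $p\in(0,1)$ and $\varepsilon>0$ there is a structure satisfying (1) in which the vector of signs of $\Delta_t$ has distribution $\pi$ in every period.*

*Proof.* Draw $s$ from $\pi$. Independently, draw $A^1,\dots,A^n$ i.i.d. uniform on $[1,2]$. Put $\xi^i=A^i(s^i-\mathbb Es^i)/\sqrt{\operatorname{Var}s^i}$. Then $\xi^i$ has the sign of $s^i$, and Corollary 1 applies to the distribution of $\xi$. ∎

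For example, a hundred forecasters can all approach the truth while, in every period, exactly one of them revises up and the other ninety-nine revise down.

## 5 Dynamic persuasion

A sender designs a $T$-period structure for two receivers who have no information at date $0$. She gains when they revise in opposite directions, and maximizes

$$U=-\sum_{t=1}^T\mathbb E(\Delta^1_t\Delta^2_t).$$

Let $V_T$ be the supremum of $U$. For $T=1$ this is the covariance problem that ABST solve at $p=1/2$.

**Proposition 4.** *Let $v=p(1-p)$. Then $V_T\le vT/8$ for $T\le4$, and $V_T\le v(1-2/T)$ for $T\ge4$. Moreover,*

$$\lim_{T\to\infty}V_T=v.$$

*For $p=1/2$ we have $V_1=1/32$ and $V_2=1/16$.*

The proof is in Appendix B. The upper bounds extend the Hilbert space argument of ABST, and the limit comes from Theorem 2. Revealing the state publicly produces the largest possible covariation, $+v$. With a long horizon, the sender can therefore produce nearly as much negative covariation as positive covariation. In one period she can produce at most an eighth as much.

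## 6 Implementing sustainable distributions

In this section and in Appendix A, $Q$ satisfies (i)–(iii) and has a nonsingular covariance matrix $\Sigma$. After rescaling, $\Sigma_{ii}=1$ for all $i$.

**Blocks.** Consider sequences $(\xi_1,\dots,\xi_N)$ of points in the support of $Q$. Let $M_i$ be the space of functions

$$m=\sum_{t=1}^Nh_t(\xi^i_1,\dots,\xi^i_{t-1})\,\xi^i_t$$

with bounded measurable $h_t$. These are the gains from betting on agent $i$'s revisions using only her past revisions.

A *block* is a distribution on such sequences with three properties:

- It has a density with respect to $Q^N$ that is bounded above and away from zero.
- Each $\xi_t$ has distribution $Q$.
- $\mathbb Em=0$ for every $i$ and every $m\in M_i$.

The last property says that each agent's sequence is a martingale difference sequence in its own filtration. Her normalized total $S^i=N^{-1/2}\sum_t\xi^i_t$ belongs to $M_i$ and has $\mathbb E(S^i)^2=1$.

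The next lemma says that all these totals can be made close to a single variable, with errors orthogonal to every bet.

**Lemma 1.** *For every $\eta>0$ there are a block and a bounded random variable $\theta$ on it, with $\mathbb E\theta=0$, such that each $G^i=\theta-S^i$ satisfies*

$$\mathbb E(G^i)^2\le\eta,\qquad \mathbb E(G^im)=0\quad\text{for all }m\in M_i .$$

We prove the lemma in Appendix A. We now use it to prove sufficiency in Theorem 3.

**Step sizes.** Fix $\gamma>0$ with $3n\gamma<\min\{p,1-p\}$, and apply Lemma 1 with $\eta=\gamma^3$. Let $C$ bound $|\theta|$, all $|G^i|$, and all $N^{-1/2}\sum_t|\xi^i_t|$. Put $w=\gamma/(4C)$ and choose an integer $K\ge1/(w^2\gamma)$.

Concatenate $K$ independent copies of the block, called *rounds*, so that $T=KN$. Let $\theta_k,S^i_k,G^i_k$ be the variables of round $k$. Define

$$X_k=p+\sum_{l\le k}w_l\theta_l,\qquad Y^i_k=\sum_{l\le k}w_lG^i_l ,$$

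where the weights are chosen recursively as follows. Let $\nu$ be the first $k\le K$ at which

$$X_k\notin(3n\gamma,\,1-3n\gamma)\qquad\text{or}\qquad\max_i|Y^i_k|\ge\gamma/2,$$

with $\nu=\infty$ if there is none. Set $w_k=w$ for $k\le\nu$ and $w_k=2^{-k}w$ for $k>\nu$. Each $w_k$ depends only on earlier rounds. For $t$ in round $k$, put $\delta_t=w_k/\sqrt N$.

Round $\nu$ moves each of these processes by at most $\gamma/4$, and so do all later rounds together. Hence, for all $i$ and $k$,

$$X_k\in[2n\gamma,\,1-2n\gamma],\qquad |Y^i_k|\le\gamma. \tag{3}$$

**Signals and state.** Conditional on all rounds, draw independent signals $z^1,\dots,z^n\in\{-\gamma,\gamma\}$, where $z^i$ has mean $Y^i_K$. Conditional on the rounds and the signals, let $\omega=1$ with probability

$$X_K+\sum_j(z^j-Y^j_K).$$

Both steps are legitimate by (3), and $\mathbb P(\omega=1)=\mathbb EX_K=p$.

Agent $i$ observes $z^i$ at date $0$ and $\xi^i_t$ at date $t$. At the last date of each round she also observes that entire round. We claim that her beliefs are

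$$x^i_t=p+z^i+\sum_{s\le t}\delta_s\xi^i_s. \tag{4}$$

At date $T$ she knows $z^i$ and all rounds. Her belief is then $X_K+z^i-Y^i_K$, which agrees with (4). It remains to show that the right side of (4) is a martingale in her filtration.

Let $t$ lie in round $k$. Let $h$ be a bounded function of her observations before date $t$, other than $z^i$. Given the earlier rounds, $h\xi^i_t$ belongs to the space $M_i$ of round $k$. Therefore $\mathbb E(h\xi^i_t)=0$, and

$$\mathbb E(h\xi^i_tz^i)=\mathbb E(h\xi^i_tY^i_K)=\sum_l\mathbb E(h\xi^i_t\,w_lG^i_l)=0 .$$

Indeed, the terms with $l<k$ vanish because $h\xi^i_t$ has mean zero given the earlier rounds. Those with $l>k$ vanish because $G^i_l$ has mean zero given the rounds before $l$. The term $l=k$ vanishes by Lemma 1.

Since $z^i$ takes only two values, every function of it is affine. Hence $\mathbb E(\xi^i_t\mid\mathcal F^i_{t-1})=0$, which proves (4). The step size $\delta_t$ is determined by completed rounds, so it is known to all at date $t-1$ and independent of $\xi_t$. The structure thus follows $Q$.

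**Learning.** By (4), $|x^i_0-p|=\gamma$. During round $k$, the belief $x^i_t$ is within $\gamma/4$ of $X_{k-1}+z^i-Y^i_{k-1}$. Together with (3), this gives $|x^i_t-x^j_t|\le5\gamma$ at all dates.

Let $\nu'=\min\{\nu,K\}$. Since $\mathbb E\theta^2=1+\mathbb E(G^i)^2\ge1$, Wald's identity for second moments gives

$$w^2\,\mathbb E\nu'\le\mathbb E(X_{\nu'}-p)^2\le1,\qquad \mathbb E(Y^i_{\nu'})^2\le\eta\, w^2\,\mathbb E\nu'\le\gamma^3 .$$

By Markov's inequality, $\mathbb P(\nu=\infty)\le\gamma$ and $\mathbb P(\max_i|Y^i_{\nu'}|\ge\gamma/2)\le4n\gamma$. Outside these two events $X_\nu$ is within $3n\gamma$ of $\{0,1\}$, and so $x^i_T$ is within $(3n+3)\gamma$ of $\{0,1\}$. Hence

$$\mathbb E|x^i_T-\omega|=2\,\mathbb E\big(x^i_T(1-x^i_T)\big)\le2(3n+3)\gamma+2(4n+1)\gamma\le22n\gamma .$$

Taking $\gamma\le\varepsilon/(22n)$ completes the proof of Theorem 3 for nonsingular $\Sigma$. ∎

## A Proof of Lemma 1

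We start from a single draw from $Q$ and alternate two operations. The first concatenates many independent copies of a block. The second joins two copies with a slight dependence, using a perturbation of the product measure in the manner of Sarmanov (1966). Accumulating small corrections at separated scales is in the spirit of Nash (1954).

For random variables, $\|\cdot\|$ denotes the $L^2$ norm. For matrices it denotes the operator norm.

**The direction of the perturbation.** Condition (iii) is used only in the next lemma.

**Lemma 2.** *There are bounded functions $u_1,\dots,u_n$ of $\xi$ such that $\mathbb E(u_i\mid\xi^i)=0$ and*

$$\mathbb E(u_i\xi^j)+\mathbb E(u_j\xi^i)=2(1-\Sigma_{ij})\qquad\text{for all }i,j.$$

*Proof.* Let $u_i$ range over the span of the variables $\xi^j-\mathbb E(\xi^j\mid\xi^i)$, $j=1,\dots,n$. The equations with $i=j$ then hold automatically. The left sides for $i<j$ define a linear map into $\mathbb R^{\binom n2}$.

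Suppose that a network $a$ is orthogonal to its image. Then $\sum_i\mathbb E\big(u_i\sum_ja_{ij}\xi^j\big)=0$ for all admissible $u_1,\dots,u_n$. Choosing $u_i=\sum_ja_{ij}\big(\xi^j-\mathbb E(\xi^j\mid\xi^i)\big)$ gives $\sum_i\mathbb Eu_i^2=0$, so $a$ is observable. By (iii), $a$ is orthogonal to the vector with entries $\mathbb E(\xi^i-\xi^j)^2=2(1-\Sigma_{ij})$. This vector therefore lies in the image. ∎

Extend $\xi$ to a vector $f=(\xi^1,\dots,\xi^n,f^{n+1},\dots,f^d)$. The new coordinates are an orthonormal basis of the orthogonal complement of $\operatorname{span}(\xi^1,\dots,\xi^n)$ in $\operatorname{span}(\xi^1,\dots,\xi^n,u_1,\dots,u_n)$. Then $f$ is bounded, has mean zero, and has covariance matrix $\Gamma=\operatorname{diag}(\Sigma,I)$. With $b_i=\mathbb E(u_if)$ we have $u_i=b_i\cdot\Gamma^{-1}f$.

Let $B$ be the $d\times d$ matrix whose first $n$ rows are $b_1,\dots,b_n$. Its other entries are $B_{ki}=-B_{ik}$ for $k>n\ge i$, and $B_{kl}=0$ for $k,l>n$. By Lemma 2,

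$$H:=\tfrac12(B+B^{\top})=\operatorname{diag}(\mathbf 1\mathbf 1^{\top}-\Sigma,\ 0). \tag{5}$$

**Scores.** A *score* on a block is a bounded random vector $Z=(Z^1,\dots,Z^d)$ with mean zero such that, for each agent $i$:

- (S1) $\mathbb E(Z^km)=0$ for all $m\in M_i$ and all $k\ne i$;
- (S2) $\mathbb E\big((b_i\cdot Z)\,g\big)=0$ for every bounded function $g$ of $(\xi^i_1,\dots,\xi^i_N)$.

Thus tilting the block by $Z^k$ gives no drift to any agent $i\neq k$, and tilting it by $b_i\cdot Z$ is invisible to agent $i$.

A block with a score has *parameters* $(J,\alpha,\beta)$ if $\mathbb E(ZZ^\top)=J$ and, for all $m_1\in M_1,\dots,m_n\in M_n$,

$$\Big\|\sum_im_i\Big\|^2\ge\alpha\sum_i\|m_i\|^2,\qquad \big|\mathbb E\big((Z^i-S^i)m_i\big)\big|\le\beta\|m_i\|\quad\text{for each }i. \tag{6}$$

For the block of length one, $M_i$ consists of the multiples of $\xi^i$, and $Z=\Gamma^{-1}f$ is a score. Its parameters are $(\Gamma^{-1},\alpha_0,0)$, where $\alpha_0>0$ is the least eigenvalue of $\Sigma$.

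**Repetition.** Independent repetition preserves the parameters. It also produces a second score whose bound does not depend on the length of the block.

**Lemma 3.** *Take a block with score $Z$ and parameters $(J,\alpha,\beta)$, and concatenate $L$ independent copies.*

1. *The result is a block, and $Z^+=L^{-1/2}\sum_\ell Z_{(\ell)}$ is a score with the same parameters.*
2. *If $\operatorname{tr}J\le R$ and $L\ge\sup|Z|^2$, this block also has a score $\tilde Z$ with $|\tilde Z|\le2\sqrt{2R}+2$ and $\mathbb E\big(\tilde Z(Z^+)^\top\big)=J$.*

*Proof.* Write $m\in M_i$ as $\sum_\ell m_{(\ell)}$, where $m_{(\ell)}$ collects the periods of copy $\ell$. Given the earlier copies, $m_{(\ell)}$ lies in the space $M_i$ of copy $\ell$, and so has conditional mean zero. Hence the concatenation is a block, and pieces with different $\ell$ are orthogonal, also across agents. Applying the first inequality in (6) conditionally and summing over $\ell$ shows that $\alpha$ is preserved.

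Let $c_\ell$ be a bounded function of the first $\ell-1$ copies, and let $g_{(\ell)}$ be a bounded mean zero function of copy $\ell$. Then

$$\mathbb E(c_\ell\, g_{(\ell)}\,m)=\mathbb E(c_\ell\, g_{(\ell)}\,m_{(\ell)}). \tag{7}$$

It follows that $c_\ell Z_{(\ell)}$ satisfies (S1). It satisfies (S2) as well, as one sees by fixing all copies except the $\ell$-th. So every sum $\sum_\ell c_\ell Z_{(\ell)}$ is a score. In particular $Z^+$ is a score, and its covariance matrix is $J$. By (7) and (6),

$$\big|\mathbb E\big((Z^{+,i}-S^i)m\big)\big|\le L^{-1/2}\beta\sum_\ell\|m_{(\ell)}\|\le\beta\|m\| .$$

For the second part, let $\sigma$ be the first $\ell$ with $\big|L^{-1/2}\sum_{j\le\ell}Z_{(j)}\big|>\sqrt{2R}$, or $\sigma=L$ if there is none. Kolmogorov's maximal inequality gives $\mathbb P(\sigma=L)\ge1/2$, so $c=\mathbb E\sigma/L\ge1/2$. Put

$$\tilde Z=c^{-1}L^{-1/2}\sum_\ell 1_{\{\sigma\ge\ell\}}Z_{(\ell)} .$$

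This is a score by the previous paragraph. Each $L^{-1/2}Z_{(\ell)}$ has length at most one, which gives the bound on $|\tilde Z|$. Finally, cross terms vanish, so $\mathbb E\big(\tilde Z(Z^+)^\top\big)=c^{-1}L^{-1}\sum_\ell\mathbb P(\sigma\ge\ell)\,J=J$. ∎

**Perturbation.** The next step changes $J$ to first order in the size of the perturbation, but adds only a second order term to $\beta^2$.

**Lemma 4.** *Fix $R>0$ and put $\kappa=\|B\|(2\sqrt{2R}+2)^2$. Let $\lambda>0$ satisfy $\lambda\kappa\le1/2$. If some block with a score has parameters $(J,\alpha,\beta)$ with $\operatorname{tr}J\le R$, then another has parameters $(\hat J,\hat\alpha,\hat\beta)$, where*

$$\|\hat J-J+\lambda JHJ\|\le2\kappa^2R\lambda^2,\qquad\hat\alpha=e^{-3\lambda\kappa}\alpha,\qquad\hat\beta^2=e^{2\lambda\kappa}(\beta^2+\lambda^2\kappa^2).$$

*Proof.* By Lemma 3 we may assume that, besides its score $Z$, the block has a score $\tilde Z$ with $|\tilde Z|\le2\sqrt{2R}+2$ and $\mathbb E(\tilde ZZ^\top)=J$. Concatenate two independent copies, and mark their variables by one and two primes. In this proof $\mathbb E$ and $\|\cdot\|$ refer to the product measure. Put

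$$q=\tilde Z''\cdot B\tilde Z',\qquad\rho=1+\lambda q .$$

Then $|q|\le\kappa$, and $q$ has mean zero conditional on either half. Let $\hat{\mathbb E}$ denote expectation under the measure with density $\rho$. Each half keeps its distribution under this measure, so each $\xi_t$ still has distribution $Q$.

*The new measure is a block.* It suffices to show that

$$\mathbb E(qm)=0\qquad\text{for all }i\text{ and all }m\in M_i. \tag{8}$$

Split $m=m'+m''$ according to the half in which each period lies. Since $m'$ depends only on the first half, $\mathbb E(qm')=0$. Also,

$$\mathbb E(qm'')=\sum_{k=1}^d\mathbb E\Big((B\tilde Z')^k\;\mathbb E\big((\tilde Z'')^k\,m''\mid\text{first half}\big)\Big).$$

For $k\ne i$ the inner expectation vanishes by (S1). For $k=i$ it is a bounded function of agent $i$'s coordinates in the first half, while $(B\tilde Z')^i=b_i\cdot\tilde Z'$. That term vanishes by (S2), which proves (8).

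*The new score.* Let $Z^+=(Z'+Z'')/\sqrt2$ and $\hat Z=Z^+/\rho$. Then $\hat{\mathbb E}(\hat Zg)=\mathbb E(Z^+g)$ for every bounded $g$, so $\hat Z$ is a score by Lemma 3.

*The matrix $\hat J$.* For $y\in\mathbb R^d$ we have $y\cdot\hat Jy=\mathbb E\big((y\cdot Z^+)^2/\rho\big)$. Substitute $1/\rho=1-\lambda q+\lambda^2q^2/\rho$. The constant term gives $y\cdot Jy$. Since $q$ is orthogonal to functions of a single half,

$$\mathbb E\big(q\,(y\cdot Z^+)^2\big)=\mathbb E\big(q\,(y\cdot Z')(y\cdot Z'')\big)=(Jy)\cdot B(Jy)=y\cdot JHJy .$$

The remaining term lies between $0$ and $2\kappa^2R\lambda^2|y|^2$.

*The constant $\hat\alpha$.* This follows from Lemma 3 and the bounds $e^{-2\lambda\kappa}\le\rho\le e^{\lambda\kappa}$.

*The constant $\hat\beta$.* Fix $i$ and $m=m'+m''\in M_i$. Write $S=(S'+S'')/\sqrt2$ for agent $i$'s normalized total. Then

$$\hat{\mathbb E}\big((\hat Z^i-S)m\big)=\mathbb E\big((Z^{+,i}-S)m\big)-\lambda\,\mathbb E(qSm). \tag{9}$$

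Let $\bar m=\mathbb E(m''\mid\text{second half})$. Averaging the coefficients $h_t$ over the first half shows that $\bar m$ lies in the space $M_i$ of the second half. Put

$$m^{a}=m'+\bar m\in M_i,\qquad m^{b}=m''-\bar m .$$

The variable $m^b$ has mean zero conditional on either half. So it is orthogonal both to $m^a$ and to $Z^{+,i}-S$. By Lemma 3, the first term on the right of (9) is at most $\beta\|m^a\|$ in absolute value.

For the second term, expand

$$\sqrt2\,Sm^a=S'm'+S''\bar m+S'\bar m+m'S'' .$$

The first two summands each depend on a single half. The last two belong to $M_i$. By (8), all four are orthogonal to $q$. Hence

$$|\mathbb E(qSm)|=|\mathbb E(qSm^b)|\le\kappa\|S\|\,\|m^b\|=\kappa\|m^b\| .$$

Since $\|m^a\|^2+\|m^b\|^2=\|m\|^2$, the square of (9) is at most $(\beta^2+\lambda^2\kappa^2)\|m\|^2$. Finally, $\|m\|^2\le e^{2\lambda\kappa}\,\hat{\mathbb E}m^2$. ∎

**Iteration.** Given $\eta>0$, fix $\tau\in(0,1)$ with $1/\tau<1+\eta$. By (5),

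$$\Gamma+sH=\operatorname{diag}\big((1-s)\Sigma+s\mathbf 1\mathbf 1^\top,\ I\big)$$

is positive definite for $0\le s\le\tau$. Its inverse $J(s)$ solves $J'=-JHJ$. Put $R=1+\max_{s\le\tau}\operatorname{tr}J(s)$, and let $\kappa$ be as in Lemma 4.

Take a small $\lambda>0$ such that $\tau/\lambda$ is an integer. Starting from the block of length one, we apply Lemma 4 a total of $\tau/\lambda$ times. Let $J_k$ be the matrix after $k$ steps, and let $e_k=\|J_k-J(k\lambda)\|$. We have $e_0=0$. As long as $\operatorname{tr}J_k\le R$, the lemma and Taylor's formula give

$$e_{k+1}\le(1+2R\|H\|\lambda)\,e_k+C_1\lambda^2,$$

with $C_1$ independent of $k$ and $\lambda$. Hence $e_k\le C_1e^{2R\|H\|}\lambda$. For small $\lambda$ this keeps $\operatorname{tr}J_k\le R$, so by induction all the steps can be carried out. The final parameters satisfy

$$J=J(\tau)+O(\lambda),\qquad\alpha\ge e^{-3\kappa}\alpha_0,\qquad\beta^2\le\kappa^2e^{2\kappa}\lambda. \tag{10}$$

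Let $Z$ be the final score and put $\theta_0=Z^1+\dots+Z^n$. Let $A=(1-\tau)\Sigma+\tau\mathbf 1\mathbf 1^\top$ and $y=A^{-1}\mathbf 1$. Then $\mathbf 1\cdot y=y\cdot Ay\ge\tau(\mathbf 1\cdot y)^2$, so $\mathbf 1\cdot y\le1/\tau$. By (10),

$$\mathbb E\theta_0^2=\mathbf 1\cdot y+O(\lambda)\le1/\tau+O(\lambda). \tag{11}$$

**Exact orthogonality.** Since $\alpha>0$, the sum $M_1+\dots+M_n$ is direct in $L^2$. Define a linear functional on it by

$$F\Big(\sum_im_i\Big)=\sum_i\mathbb E\big((S^i-\theta_0)m_i\big)=\sum_i\mathbb E\big((S^i-Z^i)m_i\big),$$

where the second equality is (S1). By (6), the norm of $F$ is at most $\beta\sqrt{n/\alpha}$, which is $O(\sqrt\lambda)$ by (10). The Riesz representation theorem represents $F$ by a variable $\theta_1$ of the same norm in the closure of $M_1+\dots+M_n$.

Put $\theta=\theta_0+\theta_1$. It has mean zero, and $\theta-S^i$ is orthogonal to $M_i$ for every $i$. Since $S^i\in M_i$ and $\|S^i\|=1$, it follows from (11) that for small $\lambda$,

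$$\mathbb E(\theta-S^i)^2=\mathbb E\theta^2-1<\eta .$$

**Boundedness.** It remains to replace $\theta$ by a bounded variable. The block is now fixed. Let $\varphi$ be its density with respect to $Q^N$, and let $\mathbb E_0$ denote expectation under $Q^N$. Let $\theta^{(c)}$ be $\theta$ truncated to $[-c,c]$, and put

$$g^i_t=\mathbb E_0\big(\varphi\,(S^i-\theta^{(c)})\,\xi^i_t\ \big|\ \xi^i_1,\dots,\xi^i_{t-1}\big),\qquad \psi^{(c)}=\varphi^{-1}\sum_t g_t\cdot\Sigma^{-1}\xi_t .$$

These variables are bounded. With $\theta$ in place of $\theta^{(c)}$, each $g^i_t$ would vanish by the orthogonality just proved. Hence $\psi^{(c)}\to0$ in $L^2$ as $c\to\infty$.

Under $Q^N$ the $\xi_t$ are independent, with mean zero and covariance $\Sigma$. So for every bounded function $h$ of $\xi^i_1,\dots,\xi^i_{t-1}$,

$$\mathbb E(\psi^{(c)}h\xi^i_t)=\mathbb E_0(g^i_th)=\mathbb E\big((S^i-\theta^{(c)})h\xi^i_t\big).$$

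Thus $\theta^{(c)}+\psi^{(c)}-S^i$ is orthogonal to $M_i$ for every $i$. This remains true after we subtract the mean of $\theta^{(c)}+\psi^{(c)}$, because constants are orthogonal to $M_i$. The resulting bounded variable converges to $\theta$ in $L^2$, and for large $c$ it satisfies Lemma 1. ∎

## B Additional proofs

*Proof of sufficiency in Theorem 3 for $n\le3$.* We use induction on $n$. The nonsingular case, which includes $n=1$, was proved in §6. Suppose that (i)–(iii) hold with unit variances, and that $c\cdot\xi=0$ almost surely for some $c\ne0$.

The network with $a_{ij}=c_ic_j$ for $i\neq j$ is observable, because $\sum_{j\ne i}c_ic_j\xi^j=-c_i^2\xi^i$. By (iii),

$$0=\sum_{i<j}c_ic_j\,\mathbb E(\xi^i-\xi^j)^2=\Big(\sum_ic_i\Big)^2-\mathbb E(c\cdot\xi)^2=\Big(\sum_ic_i\Big)^2 .$$

Since $n\le3$, after possibly changing the sign of $c$, exactly one of its entries is positive. So one coordinate of $\xi$ is a convex combination of the others. All coordinates have norm one, and by strict convexity of the $L^2$ norm two of them coincide.

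Delete one of these two agents. The remaining distribution satisfies (i)–(iii), since an observable network extends by zero weights. Apply the induction hypothesis, and give the deleted agent the same filtration as her duplicate. ∎

*Proof of Proposition 4.* Let $y=\mathbb E(x^1_T-p)^2+\mathbb E(x^2_T-p)^2$, so that $0\le y\le2v$. Let $W=\sum_t(\Delta^1_t+\Delta^2_t)$. Then $\mathbb E\big((\omega-p)W\big)=y$. Two applications of Cauchy–Schwarz give

$$y^2\le v\,\mathbb EW^2\le vT\sum_t\mathbb E(\Delta^1_t+\Delta^2_t)^2=vT(y-2U).$$

Hence $U\le\frac12\big(y-y^2/(vT)\big)$. Maximizing over $y\in[0,2v]$ gives the two upper bounds.

For the limit, take a structure that follows $Q_r$ and satisfies (1). Deliver the initial information in an additional first period. By (2),

$$U\ge\frac{(\mathbb EA^1)^2}{\mathbb E(A^1)^2}\;\mathbb E(x^1_T-x^1_0)^2-\varepsilon^2 .$$

The right side tends to $v$ as $r,\varepsilon\to0$. The sequence $V_T$ is nondecreasing, since the sender can add idle periods. So $V_T\to v$.

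Finally, let $p=1/2$. Conditional on $\omega=1$, draw the pair of belief paths as follows.

| Probability | $(x^1_1,x^2_1)$ | $(x^1_2,x^2_2)$ |
|---|---|---|
| $1/2$ | $(3/4,\ 1/2)$ | $(1,\ 1/2)$ |
| $1/4$ | $(3/4,\ 1/2)$ | $(1/2,\ 1)$ |
| $1/4$ | $(1/4,\ 1)$ | $(1/2,\ 1)$ |

Conditional on $\omega=0$, replace every belief $x$ in the table by $1-x$. Each receiver observes her own coordinate at each date, and Bayes' rule shows that it equals her posterior. The first period is the optimal distribution found by ABST. In each period $\Delta^1_t\Delta^2_t$ equals $-1/8$ with probability $1/4$, and is zero otherwise. The sender therefore obtains $1/32$ per period, which attains the upper bound for $T=1$ and $T=2$. ∎
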